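\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Tb}{T_{\mathrm{box}}}
\newcommand{\Ta}{T_{\mathrm{axes}}}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
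\newtheorem{Assumption}{Assumption}

\title{Estimation of causal CARMA random fields of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klüppelberg and Pham proved strong consistency and asymptotic normality of a variogram-based weighted least squares estimator for causal CARMA$(p,q)$ random fields on $\R^d$. Their theorem assumes identifiability, which they verified, under side conditions, for CAR$(p)$ fields and for two planar CARMA models. We establish both limit results for all $d\geq2$ and all $p>q$. With an explicit finite set of lags they hold at every parameter in the Nyquist band whose $d+1$ polynomials have no common root, and this condition is necessary. With $2p$ lags on each principal axis they hold at almost every parameter, and no Nyquist restriction is needed. Finally, the number of lags can be lowered to $dp+q+2$, which exceeds the number of parameters by one.
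\end{abstract}

\section{Introduction}

Causal continuous-time autoregressive moving average (CARMA) random fields were introduced by Pham \cite{Pham} as a multi-parameter version of Lévy-driven CARMA processes. Klüppelberg and Pham \cite{KP} proposed to estimate their parameters from lattice data by fitting the variogram. This article develops the asymptotic theory of that estimator for all model orders and all dimensions $d\geq2$.

A causal CARMA$(p,q)$ random field has the form
\begin{equation}\label{model}
Y(t)=\int_{\R^d}g(t-s)\,\Lambda(\dd s),\qquad g(s)=b^\top\ee^{A_1s_1}\cdots\ee^{A_ds_d}\be_p\mathbf 1_{\{s\geq0\}}.
\end{equation}
Here $\Lambda$ is a homogeneous Lévy basis, $A_i$ is the companion matrix of a polynomial $a_i$ of degree $p$, and $b$ is the coefficient vector of a polynomial of degree at most $q<p$. The model has $n=dp+q+1$ parameters. Given observations on $\{\Delta,\dots,N\Delta\}^d$, the weighted least squares (WLS) estimator matches the empirical and the theoretical variogram at finitely many lags.

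Theorem~4.1 of \cite{KP} asserts strong consistency and asymptotic normality of this estimator. It assumes simple eigenvalues, a finite fourth moment and, most importantly, that the chosen lags identify the parameter. In \cite{KP} identifiability is verified for CAR$(p)$ fields and for CARMA$(2,1)$ and CARMA$(3,1)$ fields on $\R^2$. These results use $2p+1$ lags on each axis. They require certain variogram coefficients to be nonzero and all eigenvalues to lie in the Nyquist band $|\Im(\la)|<\pi/\Delta$. For general orders, Theorem~4.6 there leaves up to $2^p$ candidates, and the authors report that their linearization already fails for CARMA$(3,2)$. The limiting covariance matrix also presupposes that the Jacobian of the variogram has full rank, which does not follow from injectivity. General limit theorems for variogram fitting, such as those of Lahiri, Lee and Cressie \cite{LLC} and of Bardi, Curato and Proietti \cite{BCP}, likewise take identifiability and full rank as hypotheses.

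Our main result, Theorem~\ref{main}, proves strong consistency and asymptotic normality without these hypotheses in three settings.
\begin{enumerate}
\item The lags fill a box and the parameter space lies in the Nyquist band. Then the only condition on the true parameter is that no root is shared by all of $b,a_1,\dots,a_d$. This condition is necessary for any estimator. Multiple eigenvalues are allowed.
\item There are $2p$ lags on each axis. Then the conclusion holds at almost every parameter, with no restriction on the imaginary parts of the eigenvalues.
\item There are $n$ explicit lags on the axes and one further lattice lag, chosen outside a set of density zero. The conclusion again holds at almost every parameter. Fewer than $n$ lags never suffice.
\end{enumerate}

Several of the underlying ideas have precedents. The recovery of exponentials from a linear recurrence is Prony's method. It is used in \cite{KP}, as is the reduction to quadratic equations in $b$. Améndola and Pham \cite{AP} showed for discrete moving average fields that the second-order structure is much more informative for $d\geq2$ than for $d=1$. The principle that restrictions across equations can resolve aliasing is known in econometrics, see Phillips \cite{Phillips} and Hansen and Sargent \cite{HS}. In our setting such restrictions arise because all axes share the same $b$. The dimension count behind the third statement follows Sontag \cite{Sontag}, see also \cite{APSS,Compl}. In those works the measurements are chosen from a continuum. Our lags must lie on a lattice, and we handle this with a theorem of Schmidt \cite{Schmidt} on linear recurrences.

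Section~\ref{prelim} fixes the model and collects formulae for its second-order structure. Section~\ref{estimation} states the main theorem and reduces it to identifiability and rank statements. These are proved in Sections~\ref{box}, \ref{axes} and \ref{number} for the three sets of lags.

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\R_+=[0,\infty)$. The imaginary unit is $\bi$. In a lag, $\be_i$ is the $i$th unit vector of $\R^d$, whereas $\be_p$ in \eqref{model} is the last unit vector of $\R^p$. A polynomial is \emph{stable} if all its roots have negative real part. A vector $f\in\C^p$ is identified with the polynomial $f(x)=f^\top v(x)$, where $v(x)=(1,x,\dots,x^{p-1})^\top$.

\section{Preliminaries}\label{prelim}

Fix integers $d\geq2$ and $0\leq q<p$, and a grid size $\Delta>0$. We parametrize by coefficients instead of eigenvalues, so that multiple roots are ordinary points of the parameter set.

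\begin{Definition}
Let $\cP\subset\R^n$ be the open set of all $\theta=(b,a_1,\dots,a_d)$, where $b\neq0$ is a real polynomial of degree at most $q$ and the $a_i$ are real, monic and stable of degree $p$. Let $\cP_\Delta$ be the subset on which all roots $\la$ of $a_1,\dots,a_d$ satisfy $|\Im(\la)|<\pi/\Delta$. We call $\theta$ \emph{reduced} if no complex number is a root of all $d+1$ polynomials. We write $\tilde\theta\sim\theta$ if $\tilde\theta=(\pm b,a_1,\dots,a_d)$.
\end{Definition}

As in \cite{KP}, the variance of the noise and the sign of $b$ have to be normalized.

\begin{Assumption}\label{ass}
The Lévy basis $\Lambda$ has variance one per unit volume. The parameter space $\Theta\subset\cP$ is compact and contains no two distinct points with $\tilde\theta\sim\theta$.
\end{Assumption}

The field \eqref{model} then exists and is strictly stationary \cite[Theorem~3.5, Corollary~3.7]{Pham}. Its autocovariance function and its variogram are
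\begin{equation}\label{acf}
\gamma_\theta(t)=\int_{\R_+^d}g(s+t^+)g(s+t^-)\,\dd s,\qquad \psi_\theta(t)=2(\gamma_\theta(0)-\gamma_\theta(t)),
\end{equation}
where $t^\pm$ are the componentwise positive and negative parts of $t$. Both are real analytic in $\theta$. The function $\gamma_\theta$ and its derivatives with respect to $\theta$ decay exponentially in $t$, locally uniformly in $\theta$.

On a closed orthant, $|t_i|$ enters \eqref{acf} through a single factor $\ee^{A_i|t_i|}$. If $\partial_i$ denotes differentiation with respect to $|t_i|$, the Cayley--Hamilton theorem therefore gives
\begin{equation}\label{ode}
a_i(\partial_i)\gamma_\theta=0\quad\text{on every closed orthant.}
\end{equation}
For the same reason, the values of $\gamma_\theta$ along a progression in $\R_+^d$ with step $h\be_i$, $h>0$, satisfy the linear recurrence whose characteristic polynomial is that of $\ee^{hA_i}$.

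The Laplace transform of $g$ is
\[
H(z)=b^\top(z_1I-A_1)^{-1}\cdots(z_dI-A_d)^{-1}\be_p,
\]
and the Fourier transform of $\gamma_\theta$ is $S(\bi\omega)$, where $S(z)=H(z)H(-z)$. The resolvents act on polynomials as follows.

\begin{Lemma}\label{resolvent}
Let $A$ be the companion matrix of a monic polynomial $a$ of degree $p$, let $f\in\C^p$ and $a(z)\neq0$. Then $f^\top(zI-A)^{-1}\be_p=f(z)/a(z)$, and $f^\top(zI-A)^{-1}$ is the coefficient row of the polynomial
\[
x\mapsto\frac{f(x)-a(x)f(z)/a(z)}{z-x}.
\]
\end{Lemma}

\begin{proof}
We have $Av(x)=xv(x)-a(x)\be_p$, and hence
\[
v(x)=(z-x)(zI-A)^{-1}v(x)+a(x)(zI-A)^{-1}\be_p.
\]
Setting $x=z$ gives the first claim. Inserting it into the display gives the second.
\end{proof}

\section{Asymptotic properties of the WLS estimator}\label{estimation}

A \emph{lag set} is a finite set $T=\{t^{(1)},\dots,t^{(K)}\}\subset\Delta\Z^d\setminus\{0\}$ in which no two elements are equal or opposite. Put $\Psi_T(\theta)=(\psi_\theta(t^{(j)}))_{j\leq K}$ and let $\Xi_T(\theta)\in\R^{K\times n}$ be the Jacobian of $\Psi_T$. Let $Z_j(s)=Y(s+t^{(j)})-Y(s)$. The $j$th entry of the empirical variogram $\Psi_N^*\in\R^K$ is the average of $Z_j(s)^2$ over all $s$ such that $s$ and $s+t^{(j)}$ lie in $\{\Delta,\dots,N\Delta\}^d$. For a symmetric positive definite matrix $W$, the WLS estimator $\theta_N^*$ is any measurable minimizer over $\Theta$ of
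\[
\|\Psi_N^*-\Psi_T(\theta)\|_W^2,\qquad \|x\|_W^2=x^\top Wx.
\]
Diagonal $W$ gives the estimator of \cite{KP}. We first record a version of Theorem~3.1 of \cite{KP} which allows multiple roots and shows that the limit is nondegenerate.

\begin{Lemma}\label{empirical}
Let Assumption~\ref{ass} hold and let $\theta_0\in\cP$ be the true parameter. Then $\Psi_N^*\to\Psi_T(\theta_0)$ almost surely. If $\Lambda$ has a finite fourth moment, then
\[
N^{d/2}(\Psi_N^*-\Psi_T(\theta_0))\xrightarrow{d}\mathcal N(0,V),\qquad V_{jk}=\sum_{l\in\Delta\Z^d}\cov[Z_j(0)^2,Z_k(l)^2],
\]
and $V$ is positive definite.
\end{Lemma}

\begin{proof}
The mean of $\Lambda$ cancels in $Z_j$, so we may take it to be zero. The functions $g(\Delta l+\cdot)$ on $[0,\Delta)^d$, $l\in\N_0^d$, span a finite-dimensional space. Integrating a basis of this space against $\Lambda$ over the cells of the lattice, we obtain
\[
Y(\Delta k)=\sum_{l\in\N_0^d}\beta_l^\top\varepsilon_{k-l},\qquad k\in\Z^d,
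\]
with i.i.d.\ random vectors $\varepsilon_k$ and exponentially decaying $\beta_l$. The sampled field is thus ergodic. The index set in the definition of $\Psi_N^*$ lies between two cubes with fixed lower corners and side lengths $N+O(1)$. Since $Z_j^2\geq0$, the ergodic theorem for cubes gives the first claim.

Now let $\nu$ be the Lévy measure of $\Lambda$, assume $\nu_4=\int z^4\,\nu(\dd z)<\infty$, and put $g_j=g(\cdot+t^{(j)})-g$. The cumulant formula yields
\[
\cov[Z_j(0)^2,Z_k(l)^2]=2\,\cov[Z_j(0),Z_k(l)]^2+\nu_4\int_{\R^d} g_j(s)^2g_k(s+l)^2\,\dd s.
\]
Summed over $l$, the second term is $\nu_4$ times the Gram matrix of the functions $\sum_lg_j(\cdot+l)^2$ on $[0,\Delta)^d$. By Parseval's identity, the first term sums to a positive multiple of the Gram matrix of the functions $(1-\cos(t^{(j)}\cdot\omega/\Delta))f_\Delta(\omega)$ on $[-\pi,\pi]^d$, where $f_\Delta$ is the spectral density of the sampled field. These functions are linearly independent, because $f_\Delta$ is positive on an open set and no two lags are equal or opposite. Hence $V$ is positive definite.

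We use Proposition~2 and Theorem~1 of \cite{EVW}. They concern a centered field $X_k=F(\varepsilon_{k-l},\,l\in\Z^d)$ with $\sum_k\|X_k-X_k'\|_{L^2}<\infty$, where $X_k'$ arises by replacing $\varepsilon_0$ with an independent copy. They state that the covariances of $X$ are absolutely summable and that, if their sum $\sigma^2$ is positive, $N^{-d/2}\sum_{k\in\{1,\dots,N\}^d}X_k\xrightarrow{d}\mathcal N(0,\sigma^2)$. Vector-valued $\varepsilon_k$ are covered, since they can be coded by real variables. Because $\|Z^2-Z'^2\|_{L^2}\leq2\|Z\|_{L^4}\|Z-Z'\|_{L^4}$ for $Z=Z_j(\Delta k)$, the result applies to every nonzero linear combination of the centered fields $Z_j^2$. The $O(N^{d-1})$ boundary terms have a sum with variance $O(N^{d-1})$ and are negligible. The Cramér--Wold device completes the proof.
\end{proof}

We consider three lag sets. The set $\Tb$ contains one of each pair $\pm t$ of nonzero points of $\Delta\{-2p,\dots,2p\}^d$. The other two are
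\begin{align*}
\Ta&=\{j\Delta\be_i\colon 1\leq i\leq d,\ 1\leq j\leq 2p\},\\
T_0&=\{j\Delta\be_1\colon 1\leq j\leq p+q+1\}\cup\{j\Delta\be_i\colon 2\leq i\leq d,\ 1\leq j\leq p\}.
\end{align*}
Note that $T_0\subseteq\Ta$ and $|T_0|=n$.

We say that the WLS estimator is \emph{consistent and asymptotically normal (CAN) at $\theta_0\in\Theta$} if the following holds whenever $\theta_0$ is the true parameter. First, $\theta_N^*\to\theta_0$ almost surely. Second, if $\theta_0$ is an interior point of $\Theta$ and $\Lambda$ has a finite fourth moment, then
\begin{equation}\label{clt}
N^{d/2}(\theta_N^*-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=B\,\Xi^\top WVW\Xi\,B,
\end{equation}
where $\Xi=\Xi_T(\theta_0)$, the inverse $B=(\Xi^\top W\Xi)^{-1}$ exists, and $\Sigma$ is positive definite.

\begin{Theorem}\label{main}
Let $d\geq2$, $0\leq q<p$ and $\Delta>0$ be arbitrary, and let Assumption~\ref{ass} hold.
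\begin{enumerate}
\item If $T\supseteq\Tb$ and $\Theta\subset\cP_\Delta$, then the WLS estimator is CAN at every reduced $\theta_0\in\Theta$. If $\theta_0\in\cP$ is not reduced, then no estimator is consistent throughout a neighborhood of $\theta_0$.
\item There is a Lebesgue null set $\mathcal E\subset\cP$, depending only on $d,p,q,\Delta$, such that for $T\supseteq\Ta$ the WLS estimator is CAN at every $\theta_0\in\Theta\setminus\mathcal E$.
\item There is a set $\mathcal J\subset\N^d$, depending on $\Theta$, with $|\mathcal J\cap[1,R]^d|=O(R^{d-1})$ as $R\to\infty$, such that for every $j\in\N^d\setminus\mathcal J$ the WLS estimator based on the $n+1$ lags $T_0\cup\{\Delta j\}$ is CAN at almost every $\theta_0\in\Theta$. If $|T|<n$, then $\Psi_T$ is not injective on any nonempty open subset of $\cP$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The negative statement in part~1 follows from Theorem~\ref{thmbox}(2), and that in part~3 from invariance of domain. For the positive statements we use two properties of $\theta_0$:
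\begin{equation}\label{two}
\Psi_T(\theta)\neq\Psi_T(\theta_0)\ \text{ for all }\theta\in\Theta\setminus\{\theta_0\},\qquad \operatorname{rank}\Xi_T(\theta_0)=n.
\end{equation}
Both persist when lags are added. They are provided by Theorem~\ref{thmbox}(1) in part~1, by Theorem~\ref{thmaxes} and Lemma~\ref{jacobian} in part~2, and by Theorem~\ref{thmnumber} and Lemma~\ref{jacobian} in part~3.

The remaining argument is standard (cf.\ \cite{LLC}). By minimality and Lemma~\ref{empirical},
\[
\|\Psi_T(\theta_N^*)-\Psi_T(\theta_0)\|_W\leq2\|\Psi_N^*-\Psi_T(\theta_0)\|_W\to0\quad\text{a.s.}
\]
Compactness and \eqref{two} give $\theta_N^*\to\theta_0$ almost surely. If $\theta_0$ is interior, the first-order condition holds for all large $N$. It reads
\[
\Xi_T(\theta_N^*)^\top W\,\bar\Xi_N(\theta_N^*-\theta_0)=\Xi_T(\theta_N^*)^\top W(\Psi_N^*-\Psi_T(\theta_0)),
\]
where $\bar\Xi_N$ is the average of $\Xi_T$ over the segment from $\theta_0$ to $\theta_N^*$. The matrix on the left converges almost surely to $\Xi^\top W\Xi$, which is invertible by \eqref{two}. Lemma~\ref{empirical} now yields \eqref{clt} and the positive definiteness of $\Sigma$.
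\end{proof}

\begin{Remark}
Parts~2 and 3 do not require $\Theta\subset\cP_\Delta$. Wherever the eigenvalues are simple, the delta method transfers \eqref{clt} to the parametrization of \cite{KP}. Multiple eigenvalues are of practical interest too: the CAR$(2)$ fit in Section~7 of \cite{KP} has the eigenvalues $-1.7963$ and $-1.7969$ in the first direction.
\end{Remark}

\section{Identifiability from lags in a box}\label{box}

Inside the Nyquist band, finitely many lags determine the whole variogram. This rests on the following sampling lemma.

\begin{Lemma}\label{sampling}
Let $\chi_1,\dots,\chi_d$ be polynomials of degree $2p+1$ whose roots satisfy $|\Im(\la)|<\pi/\Delta$. If a smooth function $f$ on $\R_+^d$ satisfies $\chi_i(\partial_i)f=0$ for all $i$ and vanishes on $\Delta\{0,\dots,2p\}^d$, then $f=0$.
\end{Lemma}

\begin{proof}
In one variable, $f(t)=\sum_\la f_\la(t)\ee^{\la t}$ with polynomials $f_\la$. The sequence $f(j\Delta)$ satisfies a recurrence of order $2p+1$, so it vanishes for all $j\in\N_0$. The numbers $\ee^{\Delta\la}$ are nonzero and distinct, and therefore every $f_\la$ is zero. The general case follows by treating one variable at a time.
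\end{proof}

\begin{Theorem}\label{thmbox}~
\begin{enumerate}
\item Let $\theta\in\cP_\Delta$ be reduced. If $\tilde\theta\in\cP_\Delta$ and $\Psi_{\Tb}(\tilde\theta)=\Psi_{\Tb}(\theta)$, then $\tilde\theta\sim\theta$. Moreover, $\Xi_{\Tb}(\theta)$ has rank $n$.
\item If $\theta\in\cP$ is not reduced, then every neighborhood of $\theta$ contains other parameters with the same kernel $g$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first extract some simpler functions from $S$. Note that $z(zI-A)^{-1}=(I-A/z)^{-1}$ is analytic in $(A,1/z)$ at $1/z=0$, where it equals $I$. Multiplying $S$ by $-z_j^2$ and letting $z_j\to\infty$ therefore deletes the $j$th resolvent, and this operation commutes with differentiation in $\theta$. Hence $S$ determines
\[
S_i(z)=H_i(z)H_i(-z)\quad(1\leq i\leq d),\qquad S_{12}(z,w)=H_{12}(z,w)H_{12}(-z,-w),
\]
where, by Lemma~\ref{resolvent}, $H_i=b/a_i$ and
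\[
H_{12}(z,w)=b^\top(zI-A_1)^{-1}(wI-A_2)^{-1}\be_p=\frac{a_1(w)}{a_2(w)}\,\frac{H_1(w)-H_1(z)}{z-w}.
\]
Multiplying out, we obtain the identities
\begin{align}
\frac{a_i(z)a_i(-z)}{a_1(z)a_1(-z)}&=\frac{S_1(z)}{S_i(z)},\label{id1}\\
H_1(z)H_1(-w)+H_1(-z)H_1(w)&=S_1(z)+S_1(w)+(z-w)^2\,\frac{S_1(w)}{S_2(w)}\,S_{12}(z,w).\label{id2}
\end{align}
We will use the following consequence of Liouville's theorem. If two rational functions vanish at infinity, have their poles in the open left and the open right half-plane, respectively, and sum to zero, then both are zero. We refer to this as \emph{separating poles}.

\emph{Identifiability.} On each orthant, $\psi_\theta-\psi_{\tilde\theta}$ is annihilated by $\partial_ia_i(\partial_i)\tilde a_i(\partial_i)$ because of \eqref{ode}. By Lemma~\ref{sampling} and the symmetry $\psi(t)=\psi(-t)$, it vanishes on $\R^d$. Since autocovariances vanish at infinity, $\gamma_\theta=\gamma_{\tilde\theta}$ and $S=\tilde S$.

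By \eqref{id1}, the monic stable polynomials $u=a_i\tilde a_1$ and $u=\tilde a_ia_1$ have the same product $u(z)u(-z)$, so they coincide. Separating poles with respect to $z$ in \eqref{id2} gives $H_1(z)H_1(-w)=\tilde H_1(z)\tilde H_1(-w)$. The choice $w=-z$ shows that $\tilde H_1=\pm H_1$. Consequently,
\[
\frac{\tilde a_1}{a_1}=\dots=\frac{\tilde a_d}{a_d}=\pm\frac{\tilde b}{b}.
\]
A pole of this function would be a root of all of $b,a_1,\dots,a_d$. The function is thus a polynomial with limit $1$ at infinity. It equals $1$, and $\tilde\theta\sim\theta$.

\emph{Rank.} Let $\dot\theta=(\dot b,\dot a_1,\dots,\dot a_d)$ lie in the kernel of $\Xi_{\Tb}(\theta)$, where $\deg\dot a_i<p$. A dot will denote the derivative in this direction. Differentiating \eqref{ode} gives $a_i(\partial_i)\dot\gamma=-\dot a_i(\partial_i)\gamma$, so $\partial_ia_i(\partial_i)^2\dot\psi=0$. Lemma~\ref{sampling} yields $\dot\psi=0$, and hence $\dot\gamma=0$ and $\dot S=0$. The right-hand sides of \eqref{id1} and \eqref{id2} therefore have derivative zero.

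The logarithmic derivative of \eqref{id1} gives $u(z)+u(-z)=0$ for $u=\dot a_i/a_i-\dot a_1/a_1$, and separating poles gives $u=0$. In the same way \eqref{id2} gives $\dot H_1(z)H_1(-w)+H_1(z)\dot H_1(-w)=0$. With $w=-z$ we get $\dot H_1=0$. Thus
\[
\frac{\dot a_1}{a_1}=\dots=\frac{\dot a_d}{a_d}=\frac{\dot b}{b}.
\]
This function has no poles and vanishes at infinity, so $\dot\theta=0$.

\emph{Parameters that are not reduced.} Write $b=ub^\circ$ and $a_i=ua_i^\circ$, where the monic greatest common divisor $u$ is real, stable and of degree $m\geq1$. Apply Lemma~\ref{resolvent} $d$ times. The row $b^\top(z_1I-A_1)^{-1}\cdots(z_dI-A_d)^{-1}$ then corresponds to $u(x)$ times a polynomial of degree less than $p-m$ that depends only on $z$, $b^\circ$ and the $a_i^\circ$. The value $H(z)$ is the coefficient of $x^{p-1}$ in this product. So $H$, and with it $g$, is unchanged if $u$ is replaced by any other real, monic and stable polynomial of degree $m$.
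\end{proof}

\begin{Example}
The Nyquist band in Theorem~\ref{thmbox}(1) cannot be replaced by its closure. Let $(p,q)=(2,1)$ and $a_i(z)=(z+1)^2+\pi^2/\Delta^2$ for all $i$. Every real $b\neq0$ gives a reduced parameter. But $\ee^{\Delta A_i}=-\ee^{-\Delta}I$, so by \eqref{acf} the variogram on $\Delta\Z^d$ depends on $b\in\R^2$ only through $\gamma_\theta(0)$.
\end{Example}

\section{Identifiability from lags on the principal axes}\label{axes}

\subsection{The variogram coefficients}

In this subsection the roots and the entries of $b$ are independent complex variables. For $\la=(\la_{ik})\in\C^{dp}$ let $a_i(z)=\prod_{k=1}^p(z-\la_{ik})$, with companion matrix $A_i$. Let $U$ be the set of $\la$ such that, for every $i$, we have $\la_{ik}\neq\la_{il}$ for $k\neq l$ and $\la_{ik}+\la_{il}\neq0$ for all $k,l$. On $U$ the spectral projections of $A_i$ are
\[
\Pi_{ik}=\frac1{a_i'(\la_{ik})}\prod_{l\neq k}(A_i-\la_{il}I).
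\]
For $\alpha\in\{1,\dots,p\}^d$ put $\la_\alpha=(\la_{1\alpha_1},\dots,\la_{d\alpha_d})$ and
\[
g_\alpha=b^\top\Pi_{1\alpha_1}\cdots\Pi_{d\alpha_d}\be_p,\qquad
C_\alpha=g_\alpha\sum_\beta g_\beta\prod_{i=1}^d\frac1{-\la_{i\alpha_i}-\la_{i\beta_i}},\qquad
c_{ik}=\sum_{\alpha\colon\alpha_i=k}C_\alpha.
\]
The $C_\alpha$ and $c_{ik}$ are quadratic forms in $b\in\C^p$ whose coefficients are rational in $\la$ and regular on $U$. If $\theta\in\cP$ has simple roots, then \eqref{acf} gives
\begin{equation}\label{expansion}
\gamma_\theta(t)=\sum_\alpha C_\alpha\ee^{\la_\alpha\cdot t}\quad(t\in\R_+^d),\qquad
\gamma_\theta(\tau\be_i)=\sum_{k=1}^pc_{ik}\ee^{\la_{ik}|\tau|}\quad(\tau\in\R).
\end{equation}
Thus $c_{ik}$ is the coefficient $d_i^*(\la_{ik})$ of \cite{KP}. For use in Section~\ref{number} we also allow weights. If $\zeta=(\zeta_\alpha)$ has nonzero complex entries, we put $c^\zeta_{ik}=\sum_{\alpha\colon\alpha_i=k}\zeta_\alpha C_\alpha$. We write $c_i=(c_{ik})_k$ and $c=(c_{ik})_{i,k}$, and similarly $c_i^\zeta$ and $c^\zeta$. We need three elementary facts.

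\emph{Scaling.} For $\tau\in\C\setminus\{0\}$ let $D=\mathrm{diag}(1,\tau,\dots,\tau^{p-1})$ and $b^\tau=\tau^{p-1+d/2}D^{-1}b$, with either choice of the square root. The eigenvectors of $A_i$ are the $v(\la_{ik})$, so $\Pi_{ik}(\tau\la)=D\,\Pi_{ik}(\la)D^{-1}$. It follows that
\begin{equation}\label{scaling}
C_\alpha(\tau\la,b^\tau)=C_\alpha(\la,b).
\end{equation}

\emph{Diagonal points.} Let $\mu_1,\dots,\mu_p$ be distinct negative numbers and $a(z)=\prod_k(z-\mu_k)$. The numbers $r_k=b(\mu_k)/a'(\mu_k)$ are linear coordinates for $b\in\C^p$. Put
\[
G_{kl}=(-\mu_k-\mu_l)^{-d},\qquad Q_k=r_k(Gr)_k.
\]
The matrix $G$ is positive definite, being the Gram matrix of the functions $\ee^{\mu_k(s_1+\dots+s_d)}$ on $\R_+^d$. If all $Q_k$ vanish, then $\bar r^\top Gr=0$. Hence $Q_1,\dots,Q_p$ have no common zero in $\C^p\setminus\{0\}$. At the \emph{diagonal point} $\la_{ik}=\mu_k$ we have $g_{(k,\dots,k)}=r_k$, and all other $g_\alpha$ vanish. There,
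\begin{equation}\label{diagonal}
c^\zeta_{ik}=\zeta_{(k,\dots,k)}Q_k\quad\text{for all }i,k.
\end{equation}

\emph{Colliding roots.} Let $\Omega=\{\la\colon\Re(\la_{ik})<0\text{ for all }i,k\}$. On $\Omega\cap U$,
\[
c_{ik}=\int_{\R_+^d}g(s)\,b^\top\ee^{A_1s_1}\cdots\big(\ee^{\la_{ik}s_i}\Pi_{ik}\big)\cdots\ee^{A_ds_d}\be_p\,\dd s,
\]
where the bracket replaces the $i$th exponential. So $\hat c_{ik}=a_i'(\la_{ik})c_{ik}$ extends holomorphically to $\Omega\times\C^p$. At a diagonal point and for the constant polynomial $b=1$,
\begin{equation}\label{positive}
\hat c_{ik}=\int_{\R_+^d}h(s_1+\dots+s_d)\,\ee^{\mu_k(s_1+\dots+s_d)}\,\dd s>0,
\end{equation}
where $h$ is the convolution of the $p$ functions $\ee^{\mu_lu}\mathbf 1_{\{u\geq0\}}$. By continuity the identity in \eqref{positive} remains valid when some $\mu_l$ coincide, and the integral is still positive.

\medskip
Call a subset of $\C^n=\C^{dp}\times\C^{q+1}$ \emph{thin} if a nonzero polynomial vanishes on it. By Chevalley's theorem \cite[Theorem~3.16]{Harris}, the projection of a set defined by polynomial equations and inequations is constructible, so either it or its complement is thin. To prove that such a set is thin, it is therefore enough to find one point outside its closure.

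We will also use repeatedly a consequence of the compactness of the unit sphere. If a vector of quadratic forms depends continuously on $\la$ and has no zero in $\C^p\setminus\{0\}$ at $\la^*$, then its norm is at least $\epsilon\|b\|^2$ for some $\epsilon>0$ and all $\la$ near $\la^*$.

The first lemma shows that, for given roots, the axes determine $b$ up to its sign.

\begin{Lemma}\label{sign}
The following set is thin:
\[
\cA_0=\{(\la,b)\in U\times\C^{q+1}\colon c(\la,\tilde b)=c(\la,b)\text{ for some }\tilde b\in\C^p\setminus\{b,-b\}\}.
\]
\end{Lemma}

\begin{proof}
We perturb a diagonal point in the last direction. Let $\la^*_{ik}=\mu_k$ for $i<d$ and $\la^*_{dk}=\sigma_k$, with distinct negative $\sigma_k$ to be chosen. The polynomial $f_k(x)=a(x)/(x-\mu_k)$ is a left eigenvector of $A_1=\dots=A_{d-1}$ with eigenvalue $\mu_k$, and $b=\sum_kr_kf_k$. Hence
\[
g(s)=\sum_kr_k\,\ee^{\mu_k(s_1+\dots+s_{d-1})}h_k(s_d),\qquad s\in\R^d_+,
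\]
where $h_k$ has the Fourier transform $\hat h_k(\omega)=f_k(\bi\omega)/a_d(\bi\omega)$. Define
\[
m(\omega)=\left|\frac{a(\bi\omega)}{a_d(\bi\omega)}\right|^2,\qquad P_k(\omega)=\frac{-\mu_k}{\omega^2+\mu_k^2},\qquad \varphi_k=\frac1{2\pi}\int_\R m(\omega)P_k(\omega)\,\dd\omega.
\]
Partial fractions give $\Re(\hat h_k\overline{\hat h_l})=m\,(P_k+P_l)/(-\mu_k-\mu_l)$. Let $b$ be real. Applying Parseval's identity on the first axis and taking Fourier transforms on the last axis, we find
\begin{equation}\label{twoaxes}
c_{1k}=\sum_lG_{kl}(\varphi_k+\varphi_l)r_kr_l,\qquad
\sum_kc_{dk}\frac{-\sigma_k}{\omega^2+\sigma_k^2}=m(\omega)\sum_kP_k(\omega)\,Q_k.
\end{equation}
These identities are polynomial in $b$, so they hold for complex $b$ as well. The functions $mP_k$ are linearly independent. By the second identity, each form $Q_k$ is thus a linear combination of $c_{d1},\dots,c_{dp}$.

At $\sigma=\mu$ we have $m=1$, $\varphi_k=1/2$ and $\partial m/\partial\sigma_l=2P_l$. The Jacobian of $\sigma\mapsto\varphi$ at this point is the invertible Gram matrix $(\pi^{-1}\int P_kP_l)_{k,l}$. By the inverse function theorem we can choose $\sigma$ such that $\varphi=(\frac12+\delta,\frac12,\dots,\frac12)$ with $\delta\neq0$. The first identity in \eqref{twoaxes} then becomes
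\[
c_{1k}-\left(\varphi_k+\tfrac12\right)Q_k=\delta\,G_{k1}\,r_1r_k.
\]
So the linear span of the forms $c_{ik}(\la^*,\cdot)$ contains all $Q_k$ and all products $r_1r_k$.

Let $b^*=1$, whose coordinates satisfy $r_1^*\neq0$. Suppose that a sequence $(\la,b)$ in $\cA_0$ converges to $(\la^*,b^*)$, and let $\tilde b\neq\pm b$ be the associated vectors. Since the $Q_k$ have no nontrivial common zero, $\tilde b$ stays bounded. Every limit point satisfies $\tilde r_1\tilde r_k=r_1^*r_k^*$ for all $k$ and hence equals $\pm b^*$. After changing signs we may assume that $\tilde b\to b^*$.

The symmetric bilinear forms belonging to $c(\la,\cdot)$ vanish at the pair $(\tilde b-b,\tilde b+b)$. Let $u\neq0$ be the coordinate vector of a limit point of $(\tilde b-b)/\|\tilde b-b\|$. In the limit we obtain $u_1r_k^*+r_1^*u_k=0$ for all $k$. The case $k=1$ gives $u_1=0$, and then $u=0$. This contradiction shows that $(\la^*,b^*)$ lies outside the closure of $\cA_0$.
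\end{proof}

The second lemma excludes aliasing. When two roots collide, coefficients on their own axis blow up while those on another axis stay bounded. A model with shifted roots cannot reproduce this behavior.

\begin{Lemma}\label{alias}
Let $\eta\in(\bi\R)^{dp}$ satisfy $\eta_{ik}\neq\eta_{il}$ for some $i,k,l$, and let $\zeta$ have nonzero entries. Then the following set is thin:
\[
\cA_{\eta,\zeta}=\{(\la,b)\in U\times\C^{q+1}\colon \la+\eta\in U,\ c^\zeta(\la+\eta,\tilde b)=c(\la,b)\text{ for some }\tilde b\in\C^p\}.
\]
\end{Lemma}

\begin{proof}
Fix such $i,k,l$ and an index $j\neq i$. Let $\mathcal Z$ consist of all $\la\notin U$ and all $\la\in U$ for which $c_j^\zeta(\la,\cdot)$ has a zero in $\C^p\setminus\{0\}$. On $U$ this condition means that the resultant of $p$ quadratic forms in $p$ variables vanishes. The resultant is rational in $\la$, and it is nonzero at diagonal points by \eqref{diagonal}. Hence some nonzero polynomial vanishes on $\mathcal Z$. By \eqref{scaling}, $\mathcal Z$ is invariant under $\la\mapsto\tau\la$, so there is even a nonzero homogeneous polynomial $\Phi$ that vanishes on $\mathcal Z$.

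Let $L=\{\la\colon\la_{ik}=\la_{il}\}$. The affine hyperplane $L+\eta$ misses the origin, so the homogeneous polynomial $\Phi$ does not vanish identically on it. By \eqref{positive}, $\hat c_{ik}$ does not vanish identically on the connected complex manifold $(L\cap\Omega)\times\C^{q+1}$. Neither does the discriminant of $a_j$. This manifold therefore contains a point $(\la^*,b^*)$ such that
\[
\hat c_{ik}(\la^*,b^*)\neq0,\qquad a_j\text{ has simple roots},\qquad \la^*+\eta\notin\mathcal Z.
\]
Suppose that a sequence $(\la,b)$ in $\cA_{\eta,\zeta}$ converges to $(\la^*,b^*)$, with associated vectors $\tilde b$. By the second property, $c_j^\zeta(\la+\eta,\tilde b)=c_j(\la,b)$ stays bounded. By the third property, $\tilde b$ is then bounded, and so is the whole vector $c^\zeta(\la+\eta,\tilde b)=c(\la,b)$. But $a_i'(\la_{ik})\to0$, so the first property gives $|c_{ik}(\la,b)|\to\infty$. This is a contradiction, and $(\la^*,b^*)$ lies outside the closure of $\cA_{\eta,\zeta}$.
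\end{proof}

\subsection{Identifiability and rank}

We return to real parameters. Let $\Gamma=(2\pi\bi/\Delta)\Q$.

\begin{Definition}\label{generic}
A parameter $\theta\in\cP$ is \emph{generic} if, for every labeling $\la$ of its roots,
\begin{itemize}
\item[(G1)] $\la_{ik}-\la_{il}\notin\Gamma$ for all $i$ and all $k\neq l$,
\item[(G2)] $c_{ik}(\la,b)\neq0$ for all $i,k$,
\item[(G3)] $(\la,b)$ lies neither in $\cA_0$ nor in any set $\cA_{\eta,\zeta}$ of Lemma~\ref{alias} for which $\eta\in\Gamma^{dp}$ and all $\zeta_\alpha$ are roots of unity.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{shift}
Almost every $\theta\in\cP$ is generic. Let $\theta$ be generic and let $\tilde\theta\in\cP$ have the roots $\la+\eta$ with $\eta\in\Gamma^{dp}$. If $c^\zeta(\la+\eta,\tilde b)=c(\la,b)$ for some roots of unity $\zeta_\alpha$, then $\eta=0$. If in addition all $\zeta_\alpha=1$, then $\tilde\theta\sim\theta$.
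\end{Lemma}

\begin{proof}
By \eqref{positive} and Lemmas~\ref{sign} and \ref{alias}, conditions (G1)--(G3) exclude countably many thin sets. The product of a nonzero polynomial in $(\la,b)$ over all relabelings of the roots is a nonzero polynomial in $\theta$, whose real zeros form a null set. This proves the first claim.

By (G1) we have $\la+\eta\in U$. So (G3) forces $\eta_{i1}=\dots=\eta_{ip}$ for every $i$. The purely imaginary number $p\eta_{i1}$ is the difference of the sums of the roots of the real polynomials $\tilde a_i$ and $a_i$. Hence $\eta=0$. The last claim holds because $(\la,b)\notin\cA_0$.
\end{proof}

\begin{Theorem}\label{thmaxes}
For every generic $\theta$, and thus for almost every $\theta\in\cP$, the following holds: if $\tilde\theta\in\cP$ and $\Psi_{\Ta}(\tilde\theta)=\Psi_{\Ta}(\theta)$, then $\tilde\theta\sim\theta$.
\end{Theorem}

\begin{proof}
Fix $i$ and put $x_k=\ee^{\Delta\la_{ik}}$. These numbers are distinct by (G1) and have modulus less than one. By \eqref{expansion},
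\[
u_j:=\tfrac12\big(\psi_\theta((j+1)\Delta\be_i)-\psi_\theta(j\Delta\be_i)\big)=\sum_kc_{ik}(1-x_k)x_k^j,\qquad 0\leq j\leq2p-1.
\]
The parameter $\tilde\theta$ produces the same numbers $u_j$. They therefore satisfy the recurrence given by the characteristic polynomial $\chi$ of $\ee^{\Delta\tilde A_i}$, that is,
\[
\sum_kc_{ik}(1-x_k)\chi(x_k)\,x_k^j=0,\qquad 0\leq j\leq p-1.
\]
This Vandermonde system and (G2) give $\chi(x_k)=0$ for all $k$. So the roots of $\tilde a_i$ can be labeled as $\la_{ik}+\eta_{ik}$ with $\eta_{ik}\in(2\pi\bi/\Delta)\Z$, and they are simple. Comparing $u_0,\dots,u_{p-1}$ for the two parameters now gives $c_i(\la+\eta,\tilde b)=c_i(\la,b)$ for every $i$. Lemma~\ref{shift} completes the proof.
\end{proof}

For the rank condition the $n$ lags in $T_0$ are already enough.

\begin{Lemma}\label{jacobian}
The matrix $\Xi_{T_0}(\theta)$ is invertible for almost every $\theta\in\cP$.
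\end{Lemma}

\begin{proof}
The real monic stable polynomials of degree $p$ form a connected set. Indeed, they are the products of $\lfloor p/2\rfloor$ monic quadratic factors and at most one monic linear factor, all with positive coefficients. If we admit $b=0$, then $\det\Xi_{T_0}$ is thus analytic on a connected open set, and it suffices to show that it is not identically zero.

Where the roots are real and simple we use the coordinates $(\la,b)$. There
\[
\tfrac12\psi_\theta(j\Delta\be_i)=\sum_kc_{ik}(\la,b)(1-x_{ik}^j),\qquad x_{ik}=\ee^{\Delta\la_{ik}}.
\]
The Jacobian determinant is a polynomial $J(\la,b,x)$ in $(b,x)$ whose coefficients are rational in $\la$. The functions $\ee^{\Delta\la_{ik}}$ are algebraically independent over the rational functions. So it suffices to show that $J\neq0$ when $x$ is regarded as an independent variable.

By \eqref{scaling}, passing from $(\la,b)$ to $(\tau\la,b^\tau)$ leaves $c$ unchanged, divides $\partial c/\partial\la$ by $\tau$, and multiplies the columns of $\partial c/\partial b$ by nonzero factors. We remove these factors and let $\tau\to\infty$. It then suffices to treat the determinant in which the terms $\partial c/\partial\la$ are dropped.

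Take a diagonal point $\la$. The map $b\mapsto c_1(\la,b)$ on $\C^{q+1}$ is proper by \eqref{diagonal}. Its fibers are compact affine varieties and hence finite. By the constant rank theorem and \eqref{positive}, we can choose $b$ such that $M=\partial c_1/\partial b\in\C^{p\times(q+1)}$ has rank $q+1$ and all $c_{ik}$ are nonzero.

The column of $\la_{ik}$ now has the entries $-\Delta c_{ik}\,jx_{ik}^j$ in the rows of axis $i$ and zeros elsewhere. The matrix is therefore block triangular, and the blocks for $i\geq2$ are nonsingular matrices of Vandermonde type. Write $x_k=x_{1k}$ and $\kappa=p+q+1$. Up to a nonzero factor, the first block has the determinant
\begin{equation}\label{binet}
\sum_{I\subseteq\{1,\dots,p\},\ |I|=q+1}\det(M_I)\,F_I(x),\qquad
F_I(x)=\det\big[(jx_k^j)_{k\leq p},\ (1-x_k^j)_{k\in I}\big]_{j=1,\dots,\kappa},
\end{equation}
where $M_I$ consists of the rows of $M$ with index in $I$.

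Expand $F_I$ along the columns that contain $x_1$. Its degree in $x_1$ is $2\kappa-1$ if $1\in I$, and $\kappa$ otherwise. The leading coefficient is a nonzero multiple of the analogous determinant in $x_2,\dots,x_p$ formed from the first $\kappa-2$ or $\kappa-1$ rows, respectively. By induction, $F_I\neq0$ and its lexicographically leading monomial determines $I$. Hence the $F_I$ are linearly independent. Since some $\det(M_I)$ is nonzero, so is \eqref{binet}.
\end{proof}

The exceptional set in Theorem~\ref{thmaxes} cannot be removed by taking more lags on the axes. The next example extends an observation for $p=2$ in Remark~4.8 of \cite{KP}, using a convexity argument known from matrix scaling \cite{MO}.

\begin{Example}
Let $q=p-1\geq1$. Take a diagonal point and any $b$ whose coordinates $r_k$ are all positive. This parameter is reduced and lies in $\cP_\Delta$. By \eqref{diagonal}, its variogram on all axes is described by the positive numbers $y_k=r_k(Gr)_k$. The real solutions of $\tilde r_k(G\tilde r)_k=y_k$, $1\leq k\leq p$, are the critical points of
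\[
\tilde r\mapsto\tfrac12\tilde r^\top G\tilde r-\sum_ky_k\log|\tilde r_k|.
\]
On each open orthant this function is strictly convex and tends to infinity at the boundary and at infinity. So exactly $2^p$ polynomials $\tilde b$ give the same variogram on the axes, and the bound in Theorem~4.6 of \cite{KP} is attained. In particular, part~1 of Theorem~\ref{main} needs lags off the axes.
\end{Example}

\section{Identifiability from $n+1$ lags}\label{number}

We first show that most lattice lags separate a generic parameter from any given competitor. We use the main theorem of Schmidt \cite{Schmidt}: if no quotient of two distinct characteristic roots of a nonzero complex linear recurrence sequence is a root of unity, then the number of its zeros is bounded by a constant that depends only on its order.

\begin{Lemma}\label{zeros}
Let $\theta$ be generic and let $\tilde\theta\in\cP$ with $\tilde\theta\not\sim\theta$. Then $f(j)=\psi_\theta(\Delta j)-\psi_{\tilde\theta}(\Delta j)$ has $O(R^{d-1})$ zeros in $\{0,\dots,R\}^d$.
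\end{Lemma}

\begin{proof}
Let $\mathcal X$ be the finite set consisting of $1$ and all $\ee^{\Delta\la_{ik}}$ and $\ee^{\Delta\tilde\la_{ik}}$. Choose $M\in\N$ such that every root of unity among the quotients of elements of $\mathcal X$ has order dividing $M$. It suffices to bound the number of zeros of $f_w(j)=f(w+Mj)$, $j\in\N_0^d$, for each $w\in\{0,\dots,M-1\}^d$.

We claim that $f_w$ is not identically zero. Otherwise, letting $j\to\infty$ gives $\gamma_\theta(0)=\gamma_{\tilde\theta}(0)$, and therefore
\begin{equation}\label{coset}
\gamma_{\tilde\theta}(\Delta(w+Mj))=\sum_\alpha C_\alpha(\la,b)\,\ee^{\Delta\la_\alpha\cdot w}\,\ee^{M\Delta\la_\alpha\cdot j},\qquad j\in\N_0^d.
\end{equation}
By (G1), the functions $j\mapsto\ee^{M\Delta\la_\alpha\cdot j}$ are linearly independent. In the variable $j_i$, the left-hand side satisfies the recurrence given by the characteristic polynomial $\chi_i$ of $\ee^{M\Delta\tilde A_i}$. Hence $C_\alpha(\la,b)\chi_i(\ee^{M\Delta\la_{i\alpha_i}})=0$ for all $\alpha$. Summing over $\alpha$ with $\alpha_i=k$ and using (G2), we see that the $p$ distinct numbers $\ee^{M\Delta\la_{ik}}$ are the roots of $\chi_i$.

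So $\tilde\theta$ has simple roots $\la+\eta$ with $\eta_{ik}\in(2\pi\bi/(M\Delta))\Z$. Comparing coefficients in \eqref{coset} gives $C_\alpha(\la,b)=\zeta_\alpha C_\alpha(\la+\eta,\tilde b)$ with the roots of unity $\zeta_\alpha=\ee^{\Delta\eta_\alpha\cdot w}$. Thus $c(\la,b)=c^\zeta(\la+\eta,\tilde b)$. Lemma~\ref{shift} yields $\eta=0$, hence $\zeta_\alpha=1$, and then $\tilde\theta\sim\theta$. This contradiction proves the claim.

The function $f_w$ is a linear combination of products $\prod_ij_i^{l_i}y_i^{j_i}$, where the $y_i$ are $M$th powers of elements of $\mathcal X$. By the choice of $M$, no quotient of two distinct such powers is a root of unity. We show by induction on $m$ that a nonzero function of this form in $m$ variables has $O(R^{m-1})$ zeros in $\{0,\dots,R\}^m$. For $m=1$ this is Schmidt's theorem. For $m>1$, expand the function in the linearly independent sequences $j_m^ly^{j_m}$. One of the coefficients is a nonzero function of $(j_1,\dots,j_{m-1})$ and vanishes at only $O(R^{m-2})$ points. These points account for $O(R^{m-1})$ zeros. At each of the other points, Schmidt's theorem bounds the number of zeros in $j_m$ by one and the same constant.
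\end{proof}

\begin{Theorem}\label{thmnumber}
Let $\Theta\subset\cP$ be compact. There is a set $\mathcal J\subset\N^d$ with $|\mathcal J\cap[1,R]^d|=O(R^{d-1})$ and the following property. If $j\in\N^d\setminus\mathcal J$ and $T=T_0\cup\{\Delta j\}$, then for almost every $\theta\in\Theta$, all $\tilde\theta\in\Theta$ with $\Psi_T(\tilde\theta)=\Psi_T(\theta)$ satisfy $\tilde\theta\sim\theta$.
\end{Theorem}

\begin{proof}
Call $\theta$ \emph{good} if it is generic and $\Psi_{T_0}(\theta)$ is not a critical value of $\Psi_{T_0}\colon\cP\to\R^n$. The critical values form a null set by Sard's theorem, and $\Psi_{T_0}$ is a local diffeomorphism at almost every point by Lemma~\ref{jacobian}. Hence almost every $\theta$ is good.

Consider the real analytic set
\[
X=\{(\theta,\tilde\theta)\in\cP\times\cP\colon\Psi_{T_0}(\theta)=\Psi_{T_0}(\tilde\theta)\}.
\]
Every real analytic set has a locally finite partition into connected analytic submanifolds (see \cite[Section~2]{BM}). Only finitely many members of such a partition of $X$ meet $\Theta\times\Theta$. Let $X_1,\dots,X_m$ be those among them that contain a pair with $\theta$ good and $\tilde\theta\not\sim\theta$, and select one such pair in each $X_l$.

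At a selected pair, $\tilde\theta$ is a regular point of $\Psi_{T_0}$. So $X$ is locally the graph of a function of $\theta$, and $\dim X_l\leq n$. Let $\mathcal J$ be the set of $j\in\N^d$ such that $\psi_\theta(\Delta j)=\psi_{\tilde\theta}(\Delta j)$ for at least one of the $m$ selected pairs. Lemma~\ref{zeros} gives the stated bound on its size.

If $j\notin\mathcal J$, the analytic function $(\theta,\tilde\theta)\mapsto\psi_\theta(\Delta j)-\psi_{\tilde\theta}(\Delta j)$ does not vanish identically on any $X_l$. Its zeros in $X_l$ therefore have $n$-dimensional Hausdorff measure zero, and their projection to the first factor is a Lebesgue null set. Every good $\theta\in\Theta$ outside these $m$ null sets has the asserted property.
\end{proof}

\begin{Remark}
The proofs do not describe the sets $\mathcal E$ and $\mathcal J$ of Theorem~\ref{main} explicitly. A guarantee at a specified parameter is given by part~1. We do not know whether $n$ lags can replace $n+1$ in part~3 when $p\geq2$.
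\end{Remark}

\end{document}
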